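# Constrained Online Convex Optimization with Memory: Optimal Rates for Every Memory Profile

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization in which adversarial losses and constraints both depend on the last $m+1$ decisions. Abdullah, Iosifidis, Elayoubi and Chahed obtained regret $O(m^{3/2}\sqrt{T\log T})$ and cumulative constraint violation $O(\max\{T^{3/4},m^{3/2}\sqrt{T\log T}\})$. We give a first-order algorithm with regret $O(m\sqrt T)$ and violation $O(m\sqrt{T\log(eT/m)})$, and prove that these dimension-free rates are optimal. They are a special case of a general law. If the decision made $j$ rounds ago has influence $a_j$ on the loss and $b_j$ on the constraint, then the optimal regret is governed by the sequence $a_j\sqrt{j+1}$, and the optimal violation by $b_j\sqrt{j+1}$. For fading memory this improves the known regret bounds by a power of $T$, even without constraints. The algorithm pulls its iterate towards moving averages of its own past at all dyadic time scales. At a logarithmic cost, it needs no information about the memory.

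## 1 Introduction

In Online Convex Optimization (OCO), a learner repeatedly selects a point $x_t$ of a convex set $\mathcal X$ and then pays a convex loss chosen by an adversary. Its regret $\mathcal R_T$ compares the total loss over $T$ rounds with that of the best fixed point (Zinkevich 2003).

Two features of real systems are missing from this model. The first is that decisions have lasting effects, as in caching or in the control of a dynamical system. OCO with memory (OCO-M) therefore lets the loss depend on $x_{t-m},\dots,x_t$ (Anava, Hazan and Mannor 2015). The second is that operating limits are often learned only after acting. Constrained OCO (COCO) therefore reveals a constraint $g_t\le0$ in each round and also measures the cumulative constraint violation (CCV) $\mathcal V_T$.

Abdullah et al. (2026a) combined the two features. For memory in both losses and constraints (COCO-M²), their main theorem gives
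$$\mathcal R_T=O\big(m^{3/2}\sqrt{T\log T}\big),\qquad \mathcal V_T=O\big(\max\{T^{3/4},\,m^{3/2}\sqrt{T\log T}\}\big).$$
For memoryless constraints (COCO-M) they obtain the same regret and $\mathcal V_T=O(T^{3/4})$. No matching lower bounds accompany these rates. Moreover, a single number $m$ describes memory poorly: old decisions usually matter less than recent ones, and a thermal limit may remember far longer than the cost does.

**Contributions.** We let the decision of lag $j$ have its own Lipschitz weights $a_j$ and $b_j$, combined in an $\ell_r$ norm with $1\le r\le2$. Let $A$ and $B$ be the $\ell_r$ norms of $(a_j\sqrt{j+1})_j$ and $(b_j\sqrt{j+1})_j$, and let $D$ be the diameter of $\mathcal X$.

- We achieve $\mathcal R_T=O(DA\sqrt T)$ and $\mathcal V_T=O(DB\sqrt{T\log T})$, with absolute constants. The sum of *squared* violations is $O(D^2B^2\log T)$ (Theorem 1).
- In the setting of Abdullah et al., the regret is $O(m\sqrt T)$. The CCV is $O(m\sqrt{T\log(eT/m)})$ for COCO-M² and $O(\sqrt{T\log(eT/m)})$ for COCO-M (Corollaries 1 and 2).
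- Unknown and time-varying memory costs only logarithmic factors (Theorem 2).
- We prove matching lower bounds for every pair of profiles. In high dimension they determine the regret–violation trade-off up to constants (Theorem 3). For equal windows in low dimension, the optimal CCV is $\Theta(m\sqrt T)$ (Theorem 4).

All proofs are in the Appendix.

## 2 Related work

**COCO Bounds.** Without memory, Sinha and Vaze (2024) obtain regret $O(\sqrt T)$ and CCV $O(\sqrt T\log T)$ in any dimension $d$. Geometric methods remove the logarithm at a price in $d$ (Sarkar and Sinha 2026). In particular, Sarkar and Chakrabartty (2026) bound both quantities by $O(\sqrt{Td\log(1+d)})$. They also bound movement, so their method would give $O(m\sqrt{Td\log(1+d)})$ with memory. For $d=2$ and no memory, CCV $O(T^{1/3})$ is possible (Balasundaram, Mahendran and Vaze 2026).

**COCO-M and Non-stochastic Control.** Liu, Yang and Ying (2023) obtain $\tilde O(T^{2/3})$ bounds for control with adversarial constraints. The closest works to ours are Abdullah et al. (2026a) and its sequel (2026b), which treats predictions and dynamic benchmarks through a reduction to delay. For a static benchmark and cumulative prediction errors of order $T$, the sequel's bounds are $O(m^{3/2}\sqrt T)$ and $O(m^{3/2}\sqrt T\log T)$. We do not study predictions.

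**Memory.** Without constraints, Kumar, Dean and Kleinberg (2023) show that $\Theta(m\sqrt T)$ is the optimal regret for a window. For general memory their upper bound weights lag $j$ by $j$, and their lower bound is a worst case over memory structures. We show that the right weight for each individual profile is $\sqrt{j+1}$. Qiu et al. (2026) treat unconstrained problems with time-varying windows of known lengths.

**Techniques.** Several of our ingredients have precedents.

- Passing to memoryless functions is due to Anava et al. (2015).
- Projection onto a linearized constraint is Polyak's feasibility step, used for COCO by Hutchinson and Alizadeh (2025).
- Bounding an exponentially growing quantity through $\mathcal R_T\ge-O(T)$ comes from Sinha and Vaze (2024).
- Proximal terms centered at one moving average appear in offline optimization (Malitsky 2020; Zhang and Luo 2020).
- Our lower bounds build on random-sign constructions (Altschuler and Talwar 2018; Kumar et al. 2023), and on a stop-or-continue argument like that of Sarkar and Chakrabartty (2026).
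- Theorem 4(i) adapts the Steiner-point method (Bubeck et al. 2020; Sellke 2020).

**Summary.** To our knowledge, the multi-scale algorithm and the rates for general profiles are new. A table in the Appendix compares the bounds.

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathcal P_S$ for projection onto $S$, and $y^+=\max\{y,0\}$. We set $x_{t-m}^t=(x_{t-m},\dots,x_t)$. Rounds are numbered $1,\dots,T$, and the learner starts from the constant history $x_t=x_1$ for $t\le0$. For $f_t,g_t:\mathcal X^{m+1}\to\mathbb R$, put $\hat f_t(x)=f_t(x,\dots,x)$ and $\hat g_t(x)=g_t(x,\dots,x)$. Relative entropy is denoted by $\mathrm{KL}$.

**Background.** The benchmark set and the two metrics are those of Abdullah et al. (2026a):
$$\mathcal X_T^m=\{x\in\mathcal X:\hat g_t(x)\le0\text{ for all }t\le T\},$$
$$\mathcal R_T=\sum_{t=1}^Tf_t(x_{t-m}^t)-\min_{u\in\mathcal X_T^m}\sum_{t=1}^T\hat f_t(u),\qquad \mathcal V_T=\sum_{t=1}^Tg_t^+(x_{t-m}^t).$$

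Fix $r\in[1,2]$. A *profile* is a nonzero vector $p=(p_0,\dots,p_m)\ge0$. For $y\in\mathbb R_+^{m+1}$ define
$$N_p(y)=\Big(\sum_{j=0}^m(p_jy_j)^r\Big)^{1/r},\quad G(p)=N_p(1,\dots,1),\quad M(p)=N_p\big(\sqrt1,\dots,\sqrt{m+1}\big).$$
Note that $G(p)\le M(p)$.

**Learning Model & Assumptions.** An oblivious adversary fixes the functions, and $f_t,g_t$ are revealed after $x_t$ is played.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex with diameter $D>0$, and $\mathcal X_T^m\neq\emptyset$.

**Assumption 2.** All $\hat f_t$ and $\hat g_t$ are convex.

**Assumption 3.** There are profiles $a,b$ such that, for all $t$ and all arguments,
$$|f_t(x_{t-m}^t)-f_t(y_{t-m}^t)|\le N_a\big((\|x_{t-j}-y_{t-j}\|)_{j=0}^m\big),$$
and likewise for $g_t$ with $N_b$.

We abbreviate $A=M(a)$, $B=M(b)$ and $G=G(a)$. The functions $\hat f_t$ and $\hat g_t$ are $G(a)$- and $G(b)$-Lipschitz. As usual, subgradients are chosen with norm at most the Lipschitz constant of the function.

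The assumptions of Abdullah et al. give the case of *equal windows*: $r=2$, $a_j=L_f$ and $b_j=L_g$ for all $j\le m$. There
$$G=L_f\sqrt{m+1},\qquad A=L_f\sqrt{(m+1)(m+2)/2}\le L_f(m+1),\tag{1}$$
and similarly for $B$. The coordinate-wise Lipschitz condition used in online control is the case $r=1$.

## 4 Algorithm Design & Analysis

The standard approach keeps each step short and bounds $\|x_t-x_{t-j}\|$ by $j$ steps. We instead make this distance grow like $\sqrt j$ on average, as for a random walk, for all $j$ at once and against any adversary.

Fix an integer $K\ge\lfloor\log_2(m+1)\rfloor$. For each scale $k=0,\dots,K$, the learner keeps an *anchor* $z_{k,t}$, which is a moving average over roughly $2^k$ rounds, and a weight $w_{k,t}$. The weight grows whenever the iterate strays from the anchor.

> **Algorithm 1: Multi-scale anchoring**
>
> **Input:** $x_1\in\mathcal X$, $\rho>0$, and a probability vector $\mu$ on $\{0,\dots,K\}$.
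>
> Set $z_{k,1}=x_1$ and $w_{k,1}=\rho\mu_k/D^2$. For $t=1,\dots,T$:
>
> 1. Play $x_t$. Observe $\hat g_t(x_t)$, $\ell_t\in\partial\hat f_t(x_t)$ and $c_t\in\partial\hat g_t(x_t)$.
> 2. Set $H_t=\{x\in\mathcal X:\hat g_t(x_t)+\langle c_t,x-x_t\rangle\le0\}$.
> 3. Set $x_{t+1}=\arg\min_{x\in H_t}\big\{\langle\ell_t,x\rangle+\frac12\sum_k2^{-k}w_{k,t}\|x-z_{k,t}\|^2\big\}$.
> 4. For each $k$, put $\delta_{k,t}=x_{t+1}-z_{k,t}$ and $e_{k,t}=2^{-k}\|\delta_{k,t}\|^2/D^2$.
> 5. Update $z_{k,t+1}=z_{k,t}+2^{-k}\delta_{k,t}$ and $w_{k,t+1}=(1+e_{k,t}/2)\,w_{k,t}$.

By convexity $H_t\supseteq\mathcal X_T^m$, so step 3 is well defined. A round costs one projection onto the intersection of $\mathcal X$ with a halfspace, plus $O(d(K+1))$ arithmetic operations.

The analysis tracks the *energies* $E_k$ and their exponential average $Z$:
$$E_k=\sum_{t=1}^Te_{k,t},\qquad Z=\sum_k\mu_k\exp(E_k/3)\ge1.$$
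The first lemma shows that energy earns negative regret.

**Lemma 1.** *For every $u\in\mathcal X_T^m$,*
$$\sum_{t=1}^T\langle\ell_t,x_{t+1}-u\rangle\le\rho-\rho Z/2.$$
*Consequently $Z\le2+2GDT/\rho$.*

The second lemma shows that energy controls the cost of memory. For a profile $p$, we measure this cost by
$$\Delta_t^p=G(p)\|x_{t+1}-x_t\|+N_p\big((\|x_t-x_{t-j}\|)_{j=0}^m\big).$$
Assign lag $j$ to the scale $k(j)=\lfloor\log_2(j+1)\rfloor$, and define the probability vectors
$$\omega^p_k=M(p)^{-r}\sum_{j:\,k(j)=k}\big(p_j\sqrt{j+1}\big)^r,\qquad \sigma^p_k=\tfrac12\mathbf 1\{k=0\}+\tfrac12\omega_k^p.$$

**Lemma 2.** *For every profile $p$,*
$$\sum_{t=1}^T(\Delta_t^p)^2\le102\,D^2M(p)^2\big(\ln Z+\mathrm{KL}(\sigma^p\|\mu)\big).$$

Together, the lemmas give a guarantee for any choice of parameters.

**Proposition 1.** *Under Assumptions 1–3, Algorithm 1 satisfies*
$$\mathcal R_T\le\frac\rho2+11DA\sqrt{T\Big(\mathrm{KL}(\sigma^a\|\mu)+\ln\big(1+408D^2A^2T/\rho^2\big)\Big)},$$
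$$\sum_{t=1}^Tg_t^+(x_{t-m}^t)^2\le102D^2B^2\Big(\mathrm{KL}(\sigma^b\|\mu)+\ln(2+2GDT/\rho)\Big).$$

### 4.1 Problem COCO-M²: Memory in Losses and Constraints

**Theorem 1 (Regret and CCV for arbitrary profiles).** *Let Assumptions 1–3 hold. Run Algorithm 1 with $\mu=(\sigma^a+\sigma^b)/2$ and any $\rho\ge DA\sqrt T$, and put $\Lambda=\ln(4+4GDT/\rho)$. Then $\Lambda\le\ln(4+4\sqrt T)$ and*
$$\mathcal R_T\le30\rho,\qquad\sum_{t=1}^Tg_t^+(x_{t-m}^t)^2\le102D^2B^2\Lambda,\qquad\mathcal V_T\le11DB\sqrt{T\Lambda}.$$

**Corollary 1 (Equal windows).** *For equal windows with $1\le m\le T$, the choice $\rho=DA\sqrt T$ gives*
$$\mathcal R_T\le30L_fD(m+1)\sqrt T,\qquad\mathcal V_T=O\big(L_gDm\sqrt{T\log(eT/m)}\big).$$

**Discussion.** Compared with Theorem 1 of Abdullah et al. (2026a), the regret falls by a factor $\sqrt{m\log T}$. In the CCV, the $T^{3/4}$ term disappears and the other term falls by at least $\sqrt m$. The bound on squares also shows that only $O(m^2\varepsilon^{-2}\log T)$ rounds have violation above $\varepsilon$.

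The gain is larger for fading memory. Without constraints, the short-step argument of Anava et al. and Kumar et al. gives regret of order
$$D\sqrt{T\,G\,N_a(1,2,\dots,m+1)}.$$
By Cauchy–Schwarz, this is at least $DA\sqrt T$. For example, take $r=1$, $m$ proportional to $T$, and $a_j=(j+1)^{-\gamma}$ with $3/2<\gamma<2$. The short-step bound is then $T^{(3-\gamma)/2}$, whereas ours is $O(\sqrt T)$. At $\gamma=3/2$ the two bounds are $T^{3/4}$ and $\sqrt T\log T$.

### 4.2 Problem COCO-M and Unequal Windows

**Corollary 2.** *Let Assumptions 1–2 hold. Suppose that $f_t$ and $g_t$ depend on the last $m_f+1\le T$ and $m_g+1$ decisions, respectively, and are $L_f$- and $L_g$-Lipschitz in the Euclidean norm. Then Algorithm 1 achieves*
$$\mathcal R_T\le30L_fD(m_f+1)\sqrt T,\qquad\mathcal V_T=O\Big(L_gD(m_g+1)\sqrt{T\log\tfrac{eT}{m_f+1}}\Big).$$

**Discussion.** For $m_g=0$ the CCV is $O(\sqrt{T\log T})$, whatever the memory of the losses. This improves both the $O(T^{3/4})$ bound of Abdullah et al. (2026a) and their short-window bound $O(m^{3/2}\sqrt T\log T)$. Conversely, for $m_f=0$ the regret is $O(\sqrt T)$, however long the constraints remember. Padding the two windows to a common length would lose a polynomial factor in either case.

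### 4.3 Unknown and Time-Varying Memory

The memory enters Algorithm 1 only through its parameters, and Proposition 1 is insensitive to their exact values.

**Theorem 2 (Unknown memory).** *Let Assumptions 1–3 hold with $m<T$ and $T\ge2$. Take $K=\lfloor\log_2T\rfloor$ and $\mu^\circ_k\propto1/((k+1)(k+2))$.*

*(i) The parameters $\mu=(\sigma^a+\mu^\circ)/2$ and $\rho=DA\sqrt T$, which do not involve $b$, give $\mathcal R_T\le30DA\sqrt T$ and $\mathcal V_T=O(DB\sqrt{T\log T})$.*

*(ii) The parameters $\mu=\mu^\circ$ and $\rho=D\sqrt T$, which involve only $D$ and $T$, give for equal windows*
$$\mathcal R_T=O\big((m+1)\sqrt{T\log(m+2)}\big),\qquad\mathcal V_T=O\big((m+1)\sqrt{T\log T}\big).$$

*(iii) If in (ii) the functions $f_t,g_t$ depend only on the last $m_t+1\le m+1$ decisions, the same run satisfies*
$$\mathcal R_T,\ \mathcal V_T=O\Big(\sqrt{\log(m+2)\,\log T\,\textstyle\sum_t(m_t+1)^2}\Big).$$

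*In (ii) and (iii), the constants depend only on $D,L_f,L_g$.*

**Discussion.** Part (ii) uses the same inputs as the algorithm of Abdullah et al. (2026a), so the improvement does not come from extra knowledge. Part (iii) covers time-varying windows, which they list as future work. The learner never needs to observe $m_t$.

## 5 Optimality of the Bounds

The lower bounds allow the learner to randomize, to know all parameters, and to observe $f_t$ and $g_t$ in full. An *instance* is a sequence of functions satisfying Assumptions 1–3.

**Theorem 3 (Lower bounds for every pair of profiles).** *Fix profiles $a,b$ and $T\ge16(m+1)$.*

*(i) For every $\mathcal X$ and every learner, some instance with $g_t\equiv0$ has $\mathbb E\mathcal R_T\ge DA\sqrt T/4$.*

*(ii) Let $\mathcal X$ be a ball of diameter $D$ in dimension $d\ge2T$, and let $R>0$. If a learner has $\mathbb E\mathcal R_T\le R$ on all instances, then some instance with affine functions has*
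$$\mathbb E\mathcal V_T\ge\frac{DB\sqrt{JT}}{23},\qquad J=\min\Big\{\Big\lfloor\frac T{16(m+1)}\Big\rfloor,\ 1+\Big\lfloor\Big(\log_{16}\frac{GDT}{20R}\Big)^+\Big\rfloor\Big\}.$$

**Discussion.** By Theorems 1 and 3, the minimax regret is $\Theta(DA\sqrt T)$ for every profile. Now take any regret budget $R\ge30DA\sqrt T$, and apply Theorem 1 with $\rho=R/30$. The best dimension-free CCV is
$$\Theta\Big(DB\sqrt{T\log(2+GDT/R)}\Big),$$
provided that the logarithm is $O(T/(m+1))$. This proviso holds for all profiles when $(m+1)\ln T\le T$. For equal windows it always holds, by (1). Hence Corollary 1 is optimal, including its logarithm.

The logarithm in Corollary 1 is needed only in high dimension.

**Theorem 4 (Equal windows in low dimension).** *Consider equal windows with $1\le m\le T$, and any $\mathcal X$.*

*(i) Some deterministic learner achieves, with absolute constants,*
$$\mathcal R_T/L_f,\ \mathcal V_T/L_g=O\big(Dm\sqrt T+Ddm^{3/2}\log(eT/m)\big).$$

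*(ii) Let $C\ge1$ and $T\ge257C^2m$. Any learner with $\mathbb E\mathcal R_T\le CL_fDm\sqrt T$ on all instances has $\mathbb E\mathcal V_T\ge L_gDm\sqrt T/(400C)$ on some instance.*

**Discussion.** When $d\ln(eT/m)\le\sqrt{T/m}$ and $T/m$ exceeds an absolute constant, the optimal regret and the accompanying CCV are both $\Theta(m\sqrt T)$. In particular, the $O(T^{1/3})$ violation available in the plane without memory is impossible already for $m=1$. The learner in (i) evaluates $d$-dimensional integrals, and we make no claim about its efficiency.

## 6 Conclusions

A decision of lag $j$ costs its influence times $\sqrt{j+1}$, and the memories of the loss and of the constraint can be paid for separately. This gives the optimal dimension-free rates for COCO-M² and COCO-M. Two logarithmic questions remain. For $d<2T$, our CCV bounds are shown to match only for equal windows in the range of Theorem 4. We also have not shown that the extra logarithms in Theorem 2(ii)–(iii) are necessary.

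## Appendix

The table compares the bounds, omitting $D,L_f,L_g$ and absolute constants. Appendix A proves the results of Section 4, and Appendix B those of Section 5.

| Reference | Setting | Regret | CCV |
|---|---|---|---|
| Sinha and Vaze (2024) | no memory | $\sqrt T$ | $\sqrt T\log T$ |
| Kumar et al. (2023) | window, no constraints | $m\sqrt T$ | n/a |
| Abdullah et al. (2026a) | equal windows | $m^{3/2}\sqrt{T\log T}$ | $T^{3/4}\vee m^{3/2}\sqrt{T\log T}$ |
| Abdullah et al. (2026b) | equal windows, prediction errors of order $T$ | $m^{3/2}\sqrt T$ | $m^{3/2}\sqrt T\log T$ |
| **Corollary 1** | equal windows | $m\sqrt T$ | $m\sqrt{T\log(eT/m)}$ |
| **Theorem 4** | equal windows, low dimension | $m\sqrt T$ | $m\sqrt T$ |
| **Theorem 1** | any profiles | $A\sqrt T$ | $B\sqrt{T\log T}$ |

## Appendix A: Proofs of Section 4

### A.1 Proof of Lemma 1

The anchors are convex combinations of iterates, so they lie in $\mathcal X$ and $e_{k,t}\in[0,1]$. Since $u\in H_t$, the optimality condition in step 3 gives
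$$\langle\ell_t,x_{t+1}-u\rangle\le\sum_k2^{-k}w_{k,t}\langle\delta_{k,t},u-x_{t+1}\rangle.\tag{2}$$
Write $\tau=2^k$ and $\delta=\delta_{k,t}$. Expanding the anchor update and using $u-z_{k,t}=u-x_{t+1}+\delta$, we get
$$\begin{aligned}\|z_{k,t}-u\|^2-\|z_{k,t+1}-u\|^2&=\frac2\tau\langle\delta,u-x_{t+1}\rangle+\Big(\frac2\tau-\frac1{\tau^2}\Big)\|\delta\|^2\\&\ge\frac2\tau\langle\delta,u-x_{t+1}\rangle+D^2e_{k,t}.\end{aligned}\tag{3}$$
Let $W_t=\sum_kw_{k,t}$ and $\Psi_t=\frac12\sum_kw_{k,t}\|z_{k,t}-u\|^2$. The weight update says that $\frac12\sum_kw_{k,t}e_{k,t}=W_{t+1}-W_t$. Multiply (3) by $w_{k,t}/2$, sum over $k$, and use (2):
$$\begin{aligned}\langle\ell_t,x_{t+1}-u\rangle&\le\Psi_t-\frac12\sum_kw_{k,t}\|z_{k,t+1}-u\|^2-D^2(W_{t+1}-W_t)\\&\le\Psi_t-\Psi_{t+1}-\frac{D^2}2(W_{t+1}-W_t).\end{aligned}$$
The second line uses $w_{k,t+1}\ge w_{k,t}$ and $\|z_{k,t+1}-u\|\le D$.

Now sum over $t$. Since $\Psi_1\le D^2W_1/2=\rho/2$ and $\Psi_{T+1}\ge0$, the sum is at most $\rho-D^2W_{T+1}/2$. The inequality $1+s/2\ge\exp(s/3)$ on $[0,1]$ gives $D^2W_{T+1}\ge\rho Z$, which proves the first claim. The second follows because every term $\langle\ell_t,x_{t+1}-u\rangle$ is at least $-GD$. ∎

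### A.2 Proof of Lemma 2

**One lag.** For $t\le0$ set $z_{k,t}=x_1$ and $\delta_{k,t}=0$. The relations $x_{t+1}=z_{k,t}+\delta_{k,t}$ and $z_{k,t+1}=z_{k,t}+2^{-k}\delta_{k,t}$ then hold for all $t\le T$. Therefore
$$x_t-x_{t-j}=\delta_{k,t-1}-\delta_{k,t-j-1}+2^{-k}\sum_{i=1}^{j}\delta_{k,t-i-1}.$$
Each shifted copy of $\delta_{k,\cdot}$ has $\ell_2$ norm at most $D\sqrt{2^kE_k}$ over $t=1,\dots,T$. Take $k=k(j)$, so that $2^k\le j+1<2^{k+1}$. The triangle inequality gives
$$\Big(\sum_{t=1}^T\|x_t-x_{t-j}\|^2\Big)^{1/2}\le(2+2^{-k}j)D\sqrt{2^kE_k}\le4D\sqrt{(j+1)E_{k(j)}}.\tag{4}$$

**All lags.** Let $n_t=N_p((\|x_t-x_{t-j}\|)_j)$. Apply Minkowski's inequality in $\ell_{2/r}$, then (4), then concavity of $s\mapsto s^{r/2}$:
$$\begin{aligned}\Big(\sum_tn_t^2\Big)^{r/2}&\le\sum_jp_j^r\Big(\sum_t\|x_t-x_{t-j}\|^2\Big)^{r/2}\\&\le(4DM(p))^r\sum_k\omega_k^pE_k^{r/2}\le(4DM(p))^r\Big(\sum_k\omega^p_kE_k\Big)^{r/2}.\end{aligned}$$
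Since $z_{0,t}=x_t$, we also have $\sum_t\|x_{t+1}-x_t\|^2=D^2E_0$. Using $G(p)\le M(p)$ and Cauchy–Schwarz,
$$\sum_t(\Delta_t^p)^2\le D^2M(p)^2\Big(\sqrt{E_0}+4\sqrt{\textstyle\sum_k\omega_k^pE_k}\Big)^2\le34D^2M(p)^2\sum_k\sigma_k^pE_k.$$

**Change of measure.** We may assume that $\mathrm{KL}(\sigma^p\|\mu)$ is finite. Jensen's inequality gives
$$\frac13\sum_k\sigma_k^pE_k-\mathrm{KL}(\sigma^p\|\mu)=\sum_{k:\,\sigma_k^p>0}\sigma_k^p\ln\frac{\mu_k\exp(E_k/3)}{\sigma_k^p}\le\ln Z.$$
Substituting this into the previous bound proves the lemma. ∎

### A.3 Proof of Proposition 1

Let $u\in\mathcal X_T^m$. Assumption 3 and convexity give
$$\begin{aligned}f_t(x_{t-m}^t)-\hat f_t(u)&\le\langle\ell_t,x_t-u\rangle+N_a\big((\|x_t-x_{t-j}\|)_j\big)\\&\le\langle\ell_t,x_{t+1}-u\rangle+\Delta_t^a.\end{aligned}\tag{5}$$
Since $x_{t+1}\in H_t$, we have $\hat g_t(x_t)\le\langle c_t,x_t-x_{t+1}\rangle\le G(b)\|x_{t+1}-x_t\|$. With Assumption 3, this yields
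$$g_t^+(x_{t-m}^t)\le\Delta_t^b.\tag{6}$$
The violation bound follows from (6), Lemma 2 and the bound on $Z$ in Lemma 1.

For the regret, put $\kappa=\mathrm{KL}(\sigma^a\|\mu)$ and $Q=DA\sqrt{102T}$. Sum (5), and apply Lemma 1, Cauchy–Schwarz and Lemma 2:
$$\mathcal R_T\le\frac\rho2-\frac\rho2(Z-1)+Q\sqrt{\kappa+\ln Z}.$$
If $Z-1\le4Q^2/\rho^2$, drop the negative term to obtain the claim. Otherwise $Q\sqrt{\ln Z}\le Q\sqrt{Z-1}\le\rho(Z-1)/2$. In that case $\mathcal R_T\le\rho/2+Q\sqrt\kappa$, which also implies the claim. ∎

### A.4 Proofs of Theorem 1 and Corollaries 1–2

Since $\mu\ge\sigma^a/2$ and $\mu\ge\sigma^b/2$, both relative entropies are at most $\ln2$. For $\rho\ge DA\sqrt T$, Proposition 1 gives
$$\mathcal R_T\le\rho/2+11\rho\sqrt{\ln818}\le30\rho,$$
together with the stated bound on squares. Cauchy–Schwarz then bounds $\mathcal V_T$. Finally, $G\le A$ implies $GDT/\rho\le\sqrt T$.

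For the corollaries, take $r=2$, $a_j=L_f\mathbf 1\{j\le m_f\}$, $b_j=L_g\mathbf 1\{j\le m_g\}$ and $\rho=DA\sqrt T$. By (1), $A\le L_f(m_f+1)$, $B\le L_g(m_g+1)$ and $GDT/\rho=\sqrt{2T/(m_f+2)}$. ∎

### A.5 Proof of Theorem 2

We have $\mu_k^\circ\ge(k+2)^{-2}$, and every $\sigma^p$ is supported on $k\le\log_2(m+1)$. Hence
$$\mathrm{KL}(\sigma^p\|\mu^\circ)\le\kappa_m:=2\ln\big(2+\log_2(m+1)\big).$$

(i) The two relative entropies in Proposition 1 are at most $\ln2$ and $\ln2+\kappa_m$. Conclude as in A.4.

(ii) Substitute $\rho=D\sqrt T$ and (1) into Proposition 1. The two logarithms become $\ln(1+408A^2)=O(\log(m+2))$ and $\ln(2+2G\sqrt T)=O(\log T)$.

(iii) Take $r=2$ and $p_j=1/(j+1)$. Then $G(p)\ge1$ and $M(p)^2\le1+\ln(m+1)$. Lemmas 1 and 2 give
$$\sum_t(\Delta_t^p)^2=O(\log(m+2)\log T).$$
In round $t$, inequalities (5) and (6) hold with the profiles $L_f\mathbf 1\{j\le m_t\}$ and $L_g\mathbf 1\{j\le m_t\}$. These are at most $L_f(m_t+1)p$ and $L_g(m_t+1)p$ coordinatewise. Using Lemma 1 once more,
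$$\mathcal R_T\le\frac\rho2+L_f\sum_t(m_t+1)\Delta_t^p,\qquad\mathcal V_T\le L_g\sum_t(m_t+1)\Delta_t^p.$$
Cauchy–Schwarz completes the proof. ∎

## Appendix B: Proofs of Section 5

Each lower bound draws a random instance in advance, independently of the learner. A deterministic instance then exists by averaging.

For a profile $p$ and a positive vector $y$, define the *dual weights* $\varphi_j=p_j^ry_j^{r-1}/N_p(y)^{r-1}\ge0$. By direct calculation and Hölder's inequality,
$$\sum_j\varphi_jy_j=N_p(y),\qquad\sum_j\varphi_jy'_j\le N_p(y')\quad\text{for all }y'\ge0.\tag{7}$$
Hence any function $\sum_j\varphi_j\langle q_j,x_{t-j}\rangle+\text{const}$ with all $\|q_j\|\le1$ satisfies Assumption 3 with profile $p$.

We also fix $u_+,u_-\in\mathcal X$ at distance $D$, and let
$$\chi(x)=\big\langle(u_+-u_-)/D,\ x-(u_++u_-)/2\big\rangle.$$
This function is affine and $1$-Lipschitz, and $\chi(u_\pm)=\pm D/2$.

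### B.1 Proof of Theorem 3(i)

Let $\varphi$ be the dual weights for $a$ and $y_j=\sqrt{j+1}$. Let $\xi_1,\dots,\xi_T$ be independent standard Gaussians. Set $f_t=0$ for $t\le m$, and otherwise
$$f_t(x_{t-m}^t)=\sum_j\varphi_js_{t,j}\,\chi(x_{t-j}),\qquad s_{t,j}=\operatorname{sign}(\xi_{t-j}+\dots+\xi_t).$$
The decision $x_{t-j}$ depends only on $\xi_1,\dots,\xi_{t-j-1}$ and the learner's randomness. It is therefore independent of $s_{t,j}$, so the learner's expected loss is zero.

Let $s=\operatorname{sign}(\xi_1+\dots+\xi_T)$, and choose $u\in\{u_+,u_-\}$ with $\chi(u)=-sD/2$. Sheppard's formula states that centered jointly Gaussian variables with correlation $c$ have expected sign product $\frac2\pi\arcsin c$. Thus $\mathbb E[s\,s_{t,j}]\ge\frac2\pi\sqrt{(j+1)/T}$. By (7),
$$\mathbb E\mathcal R_T\ge-\mathbb E\sum_t\hat f_t(u)\ge\frac D\pi\cdot\frac{(T-m)A}{\sqrt T}\ge\frac{DA\sqrt T}4.\qquad∎$$

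### B.2 Proof of Theorem 3(ii)

By translation and scaling, take $\mathcal X$ to be the unit ball, so that $D=2$. Assume first that $GDT\ge20R$.

**Construction.** Let $n=\lfloor T/J\rfloor$. Then $n\ge16(m+1)$ and $n\ge T/(2J)\ge2^{-J}T$. For $i\le J$, phase $i$ is $I_i=\{(i-1)n+1,\dots,in\}$, and its last $n-m$ rounds are called *active*. Put $\gamma_i=8^{i-J}\le1$. The definition of $J$ gives
$$R\le16^{1-J}GT/10\le\gamma_1Gn/5.\tag{8}$$

Choose orthonormal vectors $v_1,\dots,v_J,\mathbf e_1,\dots,\mathbf e_T$ and independent uniform signs $\varepsilon_1,\dots,\varepsilon_T$. Let $\varphi$ be the dual weights for $a$ and $y_j=1$. Let $\psi$ be those for $b$ and $y_j=\sqrt{j+1}$. In an active round $t$ of phase $i$, set
$$f_t=-\gamma_i\sum_j\varphi_j\langle v_i,x_{t-j}\rangle,\qquad g_t=\frac1{\sqrt2}\sum_j\psi_j\langle q_{t,j},x_{t-j}\rangle,$$
where
$$q_{t,j}=\sqrt{\frac{j+1}n}\,v_i-\frac1{\sqrt{j+1}}\sum_{s=t-j}^t\varepsilon_s\mathbf e_s.$$
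In all other rounds set $f_t=g_t=0$. Since $\|q_{t,j}\|^2\le2$, Assumption 3 holds. Each unit vector
$$u_i=\frac1{\sqrt2}\Big(v_i+\frac1{\sqrt n}\sum_{s\in I_i}\varepsilon_s\mathbf e_s\Big)$$
is orthogonal to every $q_{t,j}$ of every phase, and so belongs to $\mathcal X_T^m$.

Define $Y_i=\sum_{t\in I_i}\mathbb E\langle v_i,x_t\rangle$. As $t$ runs over the active rounds of phase $i$, the index $t-j$ covers all but $m$ rounds of $I_i$. Hence, for each $j\le m$,
$$\Big|\sum_{t\in I_i\text{ active}}\mathbb E\langle v_i,x_{t-j}\rangle-Y_i\Big|\le m.\tag{9}$$

**Small regret forces large $Y_i$.** Replace all functions after phase $i$ by zero. The result is again an instance, and $Y_i$ is unchanged because the learner acts online. On this instance:

- the comparator $u_i$ has total loss $-\gamma_iG(n-m)/\sqrt2$;
- the learner's loss before phase $i$ is at least $-Gn\sum_{l<i}\gamma_l\ge-\gamma_iGn/7$;
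- by (9), the learner's expected loss in phase $i$ is at least $-\gamma_iG(Y_i+m)$.

Since $m\le n/16$, it follows that
$$R\ge\gamma_iG\Big(\frac{n-m}{\sqrt2}-\frac n7-m-Y_i\Big)\ge\gamma_iG(0.45n-Y_i).$$
Together with (8), this gives $Y_i\ge n/4$ for every $i$.

**Large $Y_i$ forces violation.** Return to the full instance. The decision $x_{t-j}$ is independent of $\varepsilon_{t-j},\dots,\varepsilon_t$, so
$$\mathbb E\langle q_{t,j},x_{t-j}\rangle=\sqrt{(j+1)/n}\ \mathbb E\langle v_i,x_{t-j}\rangle.$$
By (7) and (9),
$$\sum_{t\in I_i}\mathbb E\,g_t(x_{t-m}^t)\ge\frac{B(Y_i-m)}{\sqrt{2n}}\ge\frac{B\sqrt n}8.$$
Summing over the phases gives $\mathbb E\mathcal V_T\ge JB\sqrt n/8\ge B\sqrt{JT}/(8\sqrt2)\ge DB\sqrt{JT}/23$.

**The case $GDT<20R$.** Here $J=1$ and $n=T$. Use zero losses, and in $g_t$ replace each $\langle v_1,x_{t-j}\rangle$ by the constant $1/\sqrt2$. The point $u_1$ is still feasible. Every learner has $\mathbb E\sum_tg_t(x_{t-m}^t)=(T-m)B/(2\sqrt T)$, which exceeds the claimed bound. ∎

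### B.3 Proof of Theorem 4(i)

Translate $\mathcal X$ so that it contains $0$. Let $\xi\in\mathbb R^d$ have density proportional to $\exp(-d\|\xi\|/D)$. Then $\mathbb E\xi=0$ and $\mathbb E\|\xi\|=D$. For $\lambda>0$ and a nonempty closed convex set $S\subseteq\mathcal X$, define
$$\Phi(\theta,\lambda,S)=\mathbb E\min_{x\in S}\Big\{\langle\theta-\lambda\xi,x\rangle+\frac\lambda2\|x\|^2\Big\}.$$
The minimizer is unique and bounded, so
$$y(\theta,\lambda,S):=\nabla_\theta\Phi(\theta,\lambda,S)=\mathbb E\,\mathcal P_S(\xi-\theta/\lambda)\in S.$$
We vary one argument at a time and suppress the other two.

**(a) Changing $\theta$.** Projections are nonexpansive, so $\|y(\theta+\ell)-y(\theta)\|\le\|\ell\|/\lambda$. Consequently
$$\Phi(\theta+\ell)\ge\Phi(\theta)+\langle\ell,y(\theta)\rangle-\|\ell\|^2/(2\lambda).$$

**(b) Shrinking $S$ to $S'$.** The difference $\Gamma(\theta)=\Phi(\theta,\lambda,S')-\Phi(\theta,\lambda,S)$ has the form $\mathbb E\,F(\theta-\lambda\xi)$ with $F\ge0$. The log-density of $\xi$ is $(d/D)$-Lipschitz, so a change of variables gives $\Gamma(\theta+v)\le\exp(d\|v\|/(\lambda D))\,\Gamma(\theta)$. Hence
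$$\|y(S')-y(S)\|=\|\nabla\Gamma(\theta)\|\le d\,\Gamma(\theta)/(\lambda D).$$

**(c) Raising $\lambda$ to $\lambda'$.** The objective decreases by at most $(\lambda'-\lambda)D\|\xi\|$ at every point. Thus $\Phi(\lambda')\ge\Phi(\lambda)-(\lambda'-\lambda)D^2$.

The point $x=\mathcal P_S(\xi-\theta/\lambda)$ is also the projection of $x+\frac\lambda{\lambda'}(\xi-\theta/\lambda-x)$. The latter point is at distance $(1-\lambda/\lambda')\|\xi-x\|$ from $\xi-\theta/\lambda'$. Therefore
$$\|y(\lambda')-y(\lambda)\|\le2D(1-\lambda/\lambda')\le2D\ln(\lambda'/\lambda).$$

**The learner.** Let $\rho=DA\sqrt T$, $\theta_1=0$, $\lambda_1=\rho/D^2$ and $S_1=\mathcal X$. Play $x_t=y(\theta_t,\lambda_t,S_t)$. With $\ell_t$ and $H_t$ defined as in Algorithm 1, update
$$\theta_{t+1}=\theta_t+\ell_t,\qquad S_{t+1}=S_t\cap H_t,\qquad\lambda_{t+1}=\lambda_t+\Gamma_t/(2D^2),$$
where $\Gamma_t=\Phi(\theta_{t+1},\lambda_t,S_{t+1})-\Phi(\theta_{t+1},\lambda_t,S_t)\ge0$.

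**Linearized regret.** Write $\Phi_t=\Phi(\theta_t,\lambda_t,S_t)$. By (a), the definition of $\Gamma_t$, and (c),
$$\Phi_{t+1}-\Phi_t\ge\langle\ell_t,x_t\rangle-G^2/(2\lambda_1)+D^2(\lambda_{t+1}-\lambda_t).$$
Also $\Phi_1\ge-\rho$, and $\Phi_{T+1}\le\langle\theta_{T+1},u\rangle+\lambda_{T+1}D^2/2$ for $u\in\mathcal X_T^m$. Summing over $t$ and using $G\le A$,
$$-GDT\le\sum_t\langle\ell_t,x_t-u\rangle\le\tfrac52\rho-\tfrac12D^2\lambda_{T+1}.$$
Thus $\lambda_{T+1}/\lambda_1\le5+2\nu$, where $\nu=GDT/\rho=\sqrt{2T/(m+2)}$.

**Movement.** Put $s_t=\lambda_{t+1}/\lambda_t-1$. By (b), shrinking the set moves $y$ by at most $\min\{D,2dDs_t\}\le3dD\ln(1+s_t)$. Adding the movements from (a) and (c),
$$P:=\sum_{t=1}^T\|x_{t+1}-x_t\|\le D\nu+5dD\ln(5+2\nu).$$
The triangle inequality gives $\sum_t\Delta_t^p\le(m+1)G(p)P$ for every profile $p$. Since $x_{t+1}\in H_t$, the first line of (5) and inequality (6) apply. They yield
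$$\mathcal R_T\le\tfrac52\rho+L_f(m+1)^{3/2}P,\qquad\mathcal V_T\le L_g(m+1)^{3/2}P.$$
Substituting the bound on $P$ proves the claim. ∎

### B.4 Proof of Theorem 4(ii)

Let $h=\lfloor(m+1)/2\rfloor\in[m/2,m]$ and $n=\lceil256C^2\rceil\le257C^2$, so that $hn\le T$. Form $N=\lfloor T/(hn)\rfloor\ge T/(2hn)$ consecutive blocks of $hn$ rounds, with independent uniform signs $\varepsilon_1,\dots,\varepsilon_N$. Put $y_t=\frac1h\sum_{j<h}\chi(x_{t-j})$. For $t$ in block $i$, set
$$f_t=L_f\sqrt h\,\varepsilon_iy_t,\qquad g_t=L_g\sqrt{h/2}\,|y_t-y_{t-h}|.$$
Use zero functions after the last block. These functions are convex, use only lags up to $2h-1\le m$, and have the required Lipschitz constants. Every constant decision is feasible.

Khintchine's inequality gives $\mathbb E|\sum_i\varepsilon_i|\ge\sqrt{N/2}$. Hence the better of $u_\pm$ has expected loss at most
$$-L_f\sqrt h\cdot\frac D2\cdot hn\sqrt{N/2}\le-L_fDh\sqrt{nT}/4.$$

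For $t$ in block $i$, let $t'$ be the first of $t-h,t-2h,\dots$ that precedes the block. Then $y_{t'}$ is independent of $\varepsilon_i$, so $\mathbb E[\varepsilon_iy_t]\ge-\mathbb E|y_t-y_{t'}|$. Telescope $y_t-y_{t'}$ in strides of $h$. Each increment $y_s-y_{s-h}$ that appears has $s$ in the block and is used for at most $n$ values of $t$. The learner's expected loss is therefore at least $-\sqrt2\,n(L_f/L_g)\,\mathbb E\mathcal V_T$.

By hypothesis, $\mathbb E\mathcal R_T\le2CL_fDh\sqrt T\le L_fDh\sqrt{nT}/8$. Combining the three estimates,
$$\mathbb E\mathcal V_T\ge\frac{L_gDh\sqrt T}{8\sqrt{2n}}\ge\frac{L_gDm\sqrt T}{400C}.\qquad∎$$
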